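# Typical gradients and a freezing transition in bosonic variational quantum circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trainability of bosonic variational quantum circuits has been assessed through the variance of the gradient. For $M$ modes at circuit energy $E$, it scales as $1/E^{M}$ in shallow circuits and as $1/E^{2M}$ in deep ones. We determine the distribution of the gradient and find that typical circuits are ranked in the opposite order. At depth $L$ there are three phases. For $E\gg 2^L$, the gradient for Gaussian and number-state targets is exponentially small in $E/2^L$. For $(4/e)^L\ll E\ll 2^L$, the circuit is frozen: a few coherent states carry the overlap with the target, the amplitudes obey stable laws, and the decay exponent varies continuously with depth. For $E\ll(4/e)^L$, with $L=E^{o(1)}$, the gradient obeys a Laplace law of scale $1/(4E^M)$ for every target. Neither transition coincides with the crossover of the variance at $E\approx(4/3)^L$. We also give an initialization that makes the frozen phase arbitrarily narrow, and show that no choice of rotations does better.

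## I. Introduction

Variational quantum circuits (VQCs) [1] are a practical way to control oscillators. A standard ansatz alternates rotations of one qubit with echoed conditional displacement (ECD) gates, and has been used to prepare non-classical cavity states [2]. Training usually starts from random parameters, so the size of the initial gradient matters.

For qubits, that gradient is often exponentially small, which is known as a barren plateau [3,4]. Related questions have been studied for photonic circuits [5,6]. For ECD circuits, Zhang and Zhuang [7] introduced an energy-regularized random ensemble. For Gaussian and number-state targets they derived a gradient variance $\sim 1/E^{M\nu}$, with $\nu=1$ at shallow depth and $\nu=2$ at large depth. The crossover lies at $E\approx(4/3)^L$.

An experiment, however, draws only a few initializations, while a variance can be set by very rare ones. For qubits, much is known beyond the variance. There are limit laws for losses and gradients [8], replica predictions for overlaps at finite depth [9], and proofs of convergence to the Porter–Thomas law [10]. We know of no corresponding result for ECD circuits. What gradient does one actually draw from the ensemble of Ref. [7]?

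In this work, we answer this question for any fixed number of modes (Table I). The typical gradient grows with depth through two sharp transitions. Between them, its scale is set by a Rényi–Wehrl entropy of the target. Coherent targets then have the smallest typical gradient, although they maximize the leading term of the variance.

The closest mathematical precedents come from disordered systems. Random energy models with independent complex terms have frozen and Gaussian phases [11], with stable and normal limit laws [12]. Linear random energies, such as the logarithms of our path weights, acquire Poisson statistics and freeze after an *independent* thinning of the configurations [13,14]. In a circuit, the positions and phases of exponentially many paths are functions of only $O(ML)$ parameters, and this dependence has to be controlled. We adapt the factorial-moment method used for number partitioning [15,16] and the entropic truncation used for random walks [17]. The main additional ingredient is a rank bound that captures the cancellations caused by non-commuting displacements (Lemma 12).

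| Phase | $\lambda=\lim L/\ln E$ | Typical squared gradient | Limit law |
|---|---|---|---|
| Dark | $\lambda<1/\ln2\approx1.44$ | $\exp[-\Theta(E/2^L)]$ | Gamma, for the logarithm |
| Frozen | $1/\ln 2<\lambda<1/\ln(4/e)$ | $E^{-M\nu_{\rm typ}+o(1)}$, $4>\nu_{\rm typ}>2$ | stable amplitudes |
| Gaussian | $\lambda>1/\ln(4/e)\approx2.59$ | $\Theta(E^{-2M})$ | Laplace |

*Table I. Summary of Theorems 3–5, which give the precise hypotheses. The variance crosses over at $\lambda=1/\ln(4/3)\approx3.48$.*

## II. Results

The circuit acts on one qubit and $M$ modes through the gates
$$
U_{\rm ECD}(\beta)=D(\beta)\otimes|1\rangle\langle0|+D(-\beta)\otimes|0\rangle\langle1|,\qquad
U_{\rm R}(\theta,\phi)=e^{-i\theta(\cos\phi\,\sigma^x+\sin\phi\,\sigma^y)/2},
$$
where $D(\beta)=\exp(\beta m^\dagger-\bar\beta m)$. For a normalized target $|\psi\rangle$ of the modes, we study the fidelity and its gradient with respect to one rotation angle,
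$$
\mathcal C=|\langle0,\psi|U|0,{\rm vac}\rangle|^2,\qquad g=\partial_{\theta_k}\mathcal C .
$$
Throughout, $M$ and $\psi$ are fixed and $E\to\infty$. The depth $L$ and the index $k$ may depend on $E$.

### A. Energy-regularized circuits as sums over paths

**Definition 1** (Ensemble of Ref. [7].) The circuit has $N=ML$ steps. Step $t=M(\ell-1)+j$ applies $U_{\rm R}(\theta_t,\phi_t)$ and then $U_{\rm ECD}(\beta_t)$ on mode $j$. All parameters are independent. The $\beta_t$ are circular complex Gaussians of variance $\delta=E/L$, and $\theta_t,\phi_t$ are uniform on $[0,2\pi)$.

We also allow the $\theta_t$ to have any common bounded density on $[0,2\pi)$. Numerical values refer to uniform angles unless stated otherwise.

A *path* is a history $s\in\{\pm1\}^N$ of the qubit with $s_N=-1$, and we set $s_0=-1$. Write $s^{(j)}$ and $\beta^{(j)}$ for the $L$ entries belonging to mode $j$. The path ends in the coherent state $\alpha_s\in\mathbb C^M$ with components $s^{(j)}\cdot\beta^{(j)}$. Leaving out the angle being differentiated, its weight is
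$$
p_s=\prod_{t\ne k}w_t(s_{t-1}s_t),\qquad w_t(-1)=\cos^2\tfrac{\theta_t}2,\quad w_t(+1)=\sin^2\tfrac{\theta_t}2 .
$$
These weights sum to one. The target enters through its Husimi function $Q$ and the integrals $W_q$,
$$
Q(\alpha)=|\langle\psi|\alpha\rangle|^2,\qquad W_q=\int Q^q\,d\alpha .
$$
Here $d\alpha$ is Lebesgue measure divided by $\pi$ for each complex coordinate, so that $W_1=1$.

A comparison of two moments already shows that the variance can mislead.

**Proposition 2** For every target and depth, $\mathbb E|g|\le 1/(2E^M)$. For uniform angles,
$$
{\rm Var}[g]\ge\tfrac16\left(\tfrac34\right)^{ML}C_1,\qquad C_1=\mathbb E\,Q(\alpha_s)^2=\frac{W_2+o(1)}{E^M}. \tag{1}
$$

The lower bound is the leading shallow-depth term found in Ref. [7]. For $\lambda<1/\ln(4/3)$ it exceeds $(\mathbb E|g|)^2$ by a power of $E$. In that whole range, the variance therefore comes from rare circuits.

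### B. Typical gradient in state preparation

Each path ends near the target with probability of order $E^{-M}$. The three phases correspond to no path arriving, a few arrivals dominating, and many arrivals contributing comparably.

#### 1. Dark phase

**Theorem 3** (Gradient at shallow depth.) Let $\limsup L/\ln E<1/\ln2$, and let $\psi$ be a Gaussian state or a number state. For each $\epsilon>0$ there are $0<c<C$ such that, for large $E$,
$$
e^{-CE/2^L}\le|g|\le e^{-cE/2^L}
$$
with probability at least $1-\epsilon$. If also $L\to\infty$ and $\psi$ is a coherent state or a number state, then
$$
\frac{2^{L-1}}{E}\,\ln\frac1{|g|}
$$
converges in law to a sum of $M$ independent unit exponentials. Both statements hold with $\mathcal C$ in place of $|g|$.

In particular, at any fixed depth the variance is at least of order $1/E^M$, while the gradient one draws is exponentially small in $E$. The proof is in Appendix C.

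#### 2. Frozen phase

Define
$$
\tau(q)=\mathbb E\ln\left(|\cos\tfrac\theta2|^{2q}+|\sin\tfrac\theta2|^{2q}\right),\qquad H(q)=\tau(q)-q\tau'(q).
$$
Since $H'=-q\tau''$ and $\tau''>0$, the function $H$ decreases strictly from $H(0)=\ln2$ to $h=H(1)$. The number $h$ is the mean Shannon entropy of $(\cos^2\frac\theta2,\sin^2\frac\theta2)$. For uniform angles $h=\ln(4/e)$.

For $0<q\le1$, let $Z_0,Z_1$ be independent isotropic stable variables with
$$
\mathbb E\,e^{i{\rm Re}(\bar uZ_a)}=e^{-(|u|^2/4)^q}.
$$
Put $f_q(\theta)=|Z_0\cos\frac\theta2+Z_1\sin\frac\theta2|^2$, and let $\Theta$ be an independent copy of $\theta_k$.

**Theorem 4** (Gradient at intermediate depth.) Let $L/\ln E\to\lambda\in(1/\ln2,\,1/h)$, and let $q\in(0,1)$ solve $\lambda H(q)=1$. Suppose $W_{q'}<\infty$ for some $0<q'<q$. Let $b$ be the $\lceil E^M\rceil$-th largest weight $p_s$. Then, in law,
$$
\frac{(\mathcal C,\,g)}{K_\psi\,b}\longrightarrow\big(f_q(\Theta),f_q'(\Theta)\big),\qquad
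K_\psi=\left[\frac{\Gamma(1-q)}{2\,\Gamma(1+q)}\,W_q\right]^{1/q}.
$$
Moreover, $g^2=E^{-M\nu_{\rm typ}+o(1)}$ in probability, where
$$
\nu_{\rm typ}=-2\lambda\tau'(q)=2\max_{0<r\le1}\frac{1-\lambda\tau(r)}r .
$$

The proof is in Appendix D. The hypothesis on $\psi$ holds for all Gaussian states and all finite superpositions of number or coherent states.

Because $\tau>0$ on $(0,1)$, the exponent $\nu_{\rm typ}$ decreases strictly with depth. For uniform angles $\tau'(0)=-2\ln2$, so it falls from $4$ to $2$ across the phase. Adding layers thus increases the typical gradient by a power of $E$, while it decreases the right side of Eq. (1).

The ranking of targets is also reversed. The quantity $(1-q)^{-1}\ln W_q$ is the Rényi–Wehrl entropy of $\psi$. Carlen's inequality [18] states that $(q^MW_q)^{1/q}$ is nonincreasing in $q>0$, and for coherent states it equals one. Hence coherent states maximize $W_2$ in Eq. (1) but minimize $K_\psi$. For example, a single-mode vacuum squeezed by $r$ has $W_q=q^{-1}\cosh^{1-q}r$. Squeezing divides $W_2$ by $\cosh r$ and multiplies the typical gradient by $(\cosh r)^{1/q-1}$.

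#### 3. Gaussian phase

Let $v=\tau''(1)$, and let $v'$ be the variance of the entropy of $(\cos^2\frac\theta2,\sin^2\frac\theta2)$. For uniform angles $v=\pi^2/8-1$ and $v'=5\pi^2/24-2$.

**Theorem 5** (Gradient at and beyond the entropic depth.) Let $\psi$ be any target. Suppose $L=E^{o(1)}$ and
$$
\frac{hN-M\ln E}{\sqrt N}\to x\in(-\infty,+\infty].
$$
Then, in law,
$$
2E^M(\mathcal C,\,g)\longrightarrow\mu\cdot\big(f_1(\Theta),f_1'(\Theta)\big),\qquad
\mu=\Phi\!\left(\frac{x+\sqrt{v'}\,G}{\sqrt v}\right),
$$
where $G$ is an independent standard normal variable and $\Phi$ is its distribution function. If $\liminf L/\ln E>1/h$, then $\mu=1$. In that case $2E^M\mathcal C$ tends to a unit exponential, and $4E^Mg$ tends to the law with density $\frac12e^{-|y|}$.

The proof is in Appendix E. The second transition has a window of order $\sqrt{\ln E}$ layers, within which $\mu$ is the total weight of the paths lighter than $E^{-M}$. For $1/\ln(4/e)<\lambda<1/\ln(4/3)$, the gradient already has its final distribution, although $E^{2M}{\rm Var}[g]$ still diverges.

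### C. A strategy to avoid the frozen phase

Freezing is caused by uneven path weights. Angles near $\pi/2$ even them out.

**Corollary 6** Fix $0<\epsilon<1$.

(i) Draw the $\theta_t$ uniformly from $[\pi/2-w,\pi/2+w]$, with $w>0$ small enough. If $(1+\epsilon)\log_2E\le L=E^{o(1)}$, then $4E^Mg$ has the Laplace limit for every target.

(ii) Let $L\le(1-\epsilon)\log_2E$, and let $\psi$ be a Gaussian or number state. With probability tending to one over the displacements, $\mathcal C$ and $|g|$ are at most $\exp(-E^{\epsilon/2})$ for all rotation angles simultaneously.

Part (i) follows from Theorem 5, because now $h=\ln2-w^2/6+O(w^4)$. Part (ii) is proved in Appendix C. The depth needed for gradients of order $E^{-M}$ thus drops by a factor approaching $\ln2/\ln(4/e)\approx1.79$. No choice of rotations improves this factor.

## III. Discussion

We have found the limiting distribution of the fidelity and its gradient in each of three phases of random ECD circuits. The number of paths, $2^L$ per mode, decides whether the target is reached. Their Shannon entropy decides whether the amplitude is Gaussian. The variance measures their mean collision probability, and so detects neither transition.

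Several cases remain open. We have not treated the point $\lambda=1/\ln2$, the approach to $\lambda=1/h$ with $x=-\infty$, depths polynomial in $E$, or a number of modes growing with $E$. Our theorems concern rotation angles at initialization. It would be useful to know the law of the displacement gradients, and whether the dominant paths of the frozen phase remain dominant during training.

## Appendix A: Representation of the amplitude

We rewrite the path expansion of Ref. [7]. Label the qubit states $|0\rangle,|1\rangle$ by $-1,+1$, and put $\chi_t=s_{t-1}s_t$. Step $t$ applies $D(s_t\beta_t)$. It contributes the factor $\cos\frac{\theta_t}2$ if $\chi_t=-1$, and $-ie^{-is_t\phi_t}\sin\frac{\theta_t}2$ if $\chi_t=+1$.

Since $\prod_t\chi_t=1$, the signs $(\chi_t)_{t\ne k}$ are free coordinates on the set of paths. This gives $\sum_sp_s=1$. Let $\Omega_0$ and $\Omega_1$ be the sets of paths with $\chi_k=-1$ and $\chi_k=+1$.

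The $\phi$-dependent factor of a path is
$$
e^{i\sum_t\phi_t}\prod_{t=1}^{N-1}z_t^{(1+s_t)/2},\qquad z_t=e^{-i(\phi_t+\phi_{t+1})},
$$
and the $z_t$ are independent uniform phases. The common prefactor does not affect $\mathcal C$ or $g$, so we replace it by another independent uniform phase $z_0$. Then
$$
\mathcal C=\left|A_0\cos\tfrac{\theta_k}2+A_1\sin\tfrac{\theta_k}2\right|^2,\qquad
A_a=\sum_{s\in\Omega_a}\sqrt{p_s}\,\zeta_s\langle\psi|B_s\rangle . \tag{A1}
$$
Here $|B_s\rangle$ is the ordered product of the displacements applied to the vacuum, which equals $|\alpha_s\rangle$ up to a phase. The factor $\zeta_s$ is $z_0\prod_t z_t^{(1+s_t)/2}$ times a phase determined by $s$ and $(\theta_t)_{t\ne k}$. The pair $(A_0,A_1)$ is independent of $\theta_k$.

Distinct paths give distinct monomials. Hence, for any set $\mathcal T$ of paths chosen independently of $z$,
$$
\mathbb E_z\Big|\sum_{s\in\mathcal T}\sqrt{p_s}\,\zeta_s\langle\psi|B_s\rangle\Big|^2=\sum_{s\in\mathcal T}p_sQ(\alpha_s). \tag{A2}
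$$
For integers $n_i$, the product $\prod_i\zeta_{s^i}^{n_i}$ has mean zero unless $\sum_in_is^i=0$. So linearly independent paths have independent uniform phases.

Expanding Eq. (A1) in $e^{\pm i\theta_k/2}$ gives
$$
|g|=\tfrac12|A_0+iA_1|\,|A_0-iA_1|\,|\sin(\theta_k-\vartheta)|, \tag{A3}
$$
where $\vartheta$ depends only on $A_0,A_1$.

**Proof of Proposition 2.** The density of $\alpha_s$ is $E^{-M}e^{-|\alpha|^2/E}$. This gives the asymptotics of $C_1$, and with Eq. (A2) it gives
$$
\mathbb E(|A_0|^2+|A_1|^2)\le E^{-M}\|\psi\|^2. \tag{A4}
$$
The first claim follows because $|g|\le\frac12(|A_0|^2+|A_1|^2)$.

For uniform angles, $g$ has mean zero and ${\rm Var}[g]=\frac18\mathbb E|A_0^2+A_1^2|^2$. The monomial $\zeta_s^2$ arises only from the pair $(s,s)$, since $r+r'=2s$ forces $r=r'=s$. Parseval's identity therefore gives
$$
{\rm Var}[g]\ge\tfrac18C_1\,\mathbb E\sum_sp_s^2=\tfrac18\left(\tfrac34\right)^{N-1}C_1 .\qquad\blacksquare
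$$

## Appendix B: Methods for counting paths

Below, $c,C>0$ are independent of $E$ and may change from line to line. They may depend on fixed parameters, such as the size $n$ of a tuple.

### 1. Preliminary

Let $S$ be an $L\times n$ matrix of signs, and fix $0<\epsilon<1/2$. Call $S$ *balanced* if each of the $2^n$ possible rows occurs between $(1-\epsilon)2^{-n}L$ and $(1+\epsilon)2^{-n}L$ times. The following facts are of the kind used in Refs. [15,16].

**Lemma 7** Let $\beta\in\mathbb C^L$ be the displacements of one mode.

(a) The column span of $S$ contains at most $2^n$ sign vectors. If $S$ is balanced, these are only the columns and their negatives.

(b) If the columns are linearly independent, the density of $S^T\beta$ is at most $\delta^{-n}$.

(c) If $S$ is balanced, this density is at most $(1+O(\epsilon))E^{-n}$. At points of norm $o(\sqrt E)$ it equals $(1+O(\epsilon)+o(1))E^{-n}$.

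**Proof.** A vector in the span is determined by a fixed set of at most $n$ coordinates. If $S$ is balanced and $Sy$ is a sign vector, then $\sigma\cdot y=\pm1$ for all $\sigma\in\{\pm1\}^n$. Maximizing over $\sigma$ gives $\|y\|_1=1$, and averaging the square gives $\|y\|_2=1$. So $y$ is a signed coordinate vector, which proves (a).

The covariance of $S^T\beta$ is $\delta S^TS$. In (b), $\det S^TS$ is a positive integer. In (c), the eigenvalues of $S^TS$ lie between $(1-\epsilon)L$ and $(1+\epsilon)L$. ∎

### 2. Good paths and generic tuples

For the rest of this appendix $L\to\infty$. Fix $q\in(0,1]$ and put
$$
T(q)=\ln\sum_sp_s^q,\qquad P_q(s)=p_s^q\,e^{-T(q)}.
$$
Under $P_q$ the signs $\chi_t$, $t\ne k$, are independent. Their means $m_t$ depend only on $\theta_t$, and $0<|m_t|<1$ almost surely.

Let $H_l$ be the expected entropy of a sign with mean $m_{t_1}\cdots m_{t_l}$, for distinct indices. Then $H(q)=H_1<H_2<\cdots$. Set $\eta=(H_2-H_1)/2$ and $m_*=\mathbb E|m_t|$, and define
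$$
F_j(s,r)=\frac1L\sum_{t\text{ in mode }j,\ t\ne k}{\rm sgn}(m_t)\,s_{t-1}r_t .
$$
Call a path $s$ *good* if $F_j(s,s)>m_*/2$ for all $j$ and, for each nonempty proper set $J$ of modes,
$$
P_q\{r:\ r^{(j)}=s^{(j)}\text{ for all }j\in J\}\le e^{-(|J|H(q)+\eta)L}. \tag{B1}
$$
A tuple $S=(s^1,\dots,s^n)$ of paths gives an $L\times n$ matrix $S^{(j)}$ in each mode. Call the tuple *generic* if every $S^{(j)}$ is balanced and $|F_j(s^i,s^{i'})|<m_*/2$ for all $j$ and all $i\ne i'$.

**Lemma 8** With probability tending to one over the angles,
$$
P_q(\text{not good})\le e^{-cL},\qquad P_q^{\otimes n}(\text{not generic})\le e^{-cL}.
$$

**Proof.** By Markov's inequality, it suffices to prove such bounds after averaging over the angles. Under the averaged law, the vectors $({\rm sgn}\,m_t,\chi_t^1,\dots,\chi_t^n)$ with $t\ne k$ are i.i.d., and their last $n$ entries have full support.

Thus $(s_t^1,\dots,s_t^n)$ is an irreducible aperiodic random walk on $\{\pm1\}^n$. It runs forward from $t=0$ to $k-1$ and backward from $t=N$ to $k$. In stationarity its position is uniform and independent of the next step. The stationary values of the row frequencies, of $F_j(s^i,s^i)$ and of $F_j(s^i,s^{i'})$ are therefore $2^{-n}$, $m_*$ and $0$. On each of the two stretches, these are additive functionals of a finite irreducible Markov chain, read one layer at a time. Any fixed deviation has probability at most $e^{-cL}$ [19, Sec. 3.1].

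For Eq. (B1), list the steps belonging to $J$ as $t_1<t_2<\cdots$. Agreement on $J$ fixes the product of $\chi_t$ over each interval $(t_i,t_{i+1}]$. Discard the interval containing $k$, if there is one. Minus the logarithm of the left side of Eq. (B1) is then at least a sum of independent nonnegative variables, one for each interval. They have at most $M$ distinct laws, and an interval of length $l$ has mean $H_l$.

There are at least $|J|L-2$ intervals, and at least $L-2$ of them have $l\ge2$. The sum has mean at least $(|J|H(q)+2\eta)L-O(1)$, and the lower-tail Chernoff bound finishes the proof. ∎

Put $d(S)=\sum_j{\rm rank}\,S^{(j)}$.

**Lemma 9** (a) Let $S$ be a generic tuple of good paths. If a good path $r$ has $r^{(j)}$ in the span of $S^{(j)}$ for every $j$, then $r$ belongs to $S$.

(b) Assume the bounds of Lemma 8 for tuples of size at most $n$. Let $\kappa\ge e^{-H(q)L-o(L)}$, and let $\mathcal T$ be a set of good paths with
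$$
\xi:=\kappa^{-M}\max_{s\in\mathcal T}P_q(s)\le e^{o(L)}.
$$
Give each $S\in\mathcal T^n$ the mass $P_q^{\otimes n}(S)\,\kappa^{d(S)-nM}$. Then the non-generic tuples of distinct paths have total mass at most $e^{-cL}$. If $\xi\le1$, all non-generic tuples together have mass at most $C\xi+e^{-cL}$.

**Proof.** (a) By Lemma 7(a), $r^{(j)}=\sigma_j(s^{i_j})^{(j)}$ for some signs $\sigma_j$ and indices $i_j$. For $j\ge2$,
$$
m_*/2<F_j(r,r)=\sigma_{j-1}\sigma_j\,F_j(s^{i_{j-1}},s^{i_j}).
$$
Genericity forces $i_{j-1}=i_j$, and goodness then forces $\sigma_{j-1}=\sigma_j$. The condition $r_N=-1$ makes the common sign $+1$.

(b) Let $J_i$ be the set of modes in which $s^i$ lies in the span of its predecessors. The mass of $S$ is $\prod_iP_q(s^i)\kappa^{-|J_i|}$. Fix one of the finitely many patterns $(J_i)$, and sum over $s^n,\dots,s^1$ in turn. By Lemma 7(a) and Eq. (B1), the sum over $s^i$ is at most

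- $1$, if $J_i$ is empty;
- $C\xi$, if $J_i$ contains all modes;
- $e^{-\eta L+o(L)}$, otherwise.

A pattern with a set of the third kind contributes at most $e^{-cL}$. If all $J_i$ are empty, Lemma 8 bounds the non-generic part. This proves the claim for $\xi\le1$.

Now consider a non-generic tuple of distinct paths with only the first two kinds. Let $S'$ be the subtuple with $J_i$ empty. Every other path lies in the span of $S'$ in all modes. If $S'$ were generic, (a) would give $S=S'$, a contradiction. Summing over the other paths costs $e^{o(L)}$, and summing over non-generic $S'$ gives $e^{-cL}$. ∎

### 3. Distribution of the weights

The variable $\Delta_t=\ln\tan^2(\theta_t/2)$ has a density and finite moments. The uniform law of large numbers gives the following, in probability.

- $T/N$, $T'/N$ and $T''/N$ converge uniformly on $[0,1]$ to $\tau$, $\tau'$ and $\tau''$.
- The average of $|\Delta_t|^3$ converges.
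- The averages of $\sin^2\theta_t\,u^{-2}\sin^2(u\Delta_t/2)$ and $\sin^2\theta_t\cos^2(u\Delta_t/2)$ converge, uniformly for bounded $u$, to positive continuous limits.

To prove convergence in law, it suffices to prove it along some subsequence of every sequence of energies. By Borel–Cantelli, we can choose the subsequence so that these limits hold almost surely, and so do the bounds of Lemma 8 for all $n$ and rational $\epsilon$. In Lemma 10 and Appendices D and E we make this choice and **fix the angles $\theta_t$, $t\ne k$**.

**Lemma 10** Let $q_E\in(0,1]$ tend to $q$. Under $P_{q_E}$, put $Y=\ln p_s-T'(q_E)$.

(a) The pair $(Y/\sqrt{N\tau''(q)},\chi_k)$ converges to a standard normal variable and an independent fair sign.

(b) For every bounded interval $I$ and $a\in\{0,1\}$,
$$
\sqrt{2\pi T''(q_E)}\;P_{q_E}(Y\in I,\ s\in\Omega_a)\to|I|/2 .
$$
Also, $P_{q_E}(y\le Y\le y+1)\le C/\sqrt N$ for all $y$.

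**Proof.** With $m_t$ evaluated at $q_E$, and using $\chi_k=\prod_{t\ne k}\chi_t$,
$$
|\mathbb E\,e^{iuY}|^2=\prod_{t\ne k}\left[1-(1-m_t^2)\sin^2\tfrac{u\Delta_t}2\right],\qquad
|\mathbb E\,\chi_ke^{iuY}|^2=\prod_{t\ne k}\left[1-(1-m_t^2)\cos^2\tfrac{u\Delta_t}2\right].
$$
Since $q_E\le1$, we have $1-m_t^2\ge\sin^2\theta_t$. On any bounded range of $u$, the two products are therefore at most $e^{-cNu^2}$ and $e^{-cN}$. Lyapunov's central limit theorem and the second bound give (a).

Let $f$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion and dominated convergence give
$$
\sqrt{2\pi T''(q_E)}\;\mathbb E[f(Y)1_{\Omega_a}]\to\tfrac12\int f,\qquad
\sup_y|\mathbb Ef(Y-y)|\le C_f/\sqrt N .
$$
The indicator of an interval lies between two such functions whose integrals are arbitrarily close [20]. This gives (b). ∎

## Appendix C: Gradient in the dark phase

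Put $Q_{\max}=\max_sQ(\alpha_s)$, which is positive almost surely.

**Lemma 11** For every target and depth, $\mathbb E\big|\ln(|g|/Q_{\max})\big|\le CN$. The same holds with $\mathcal C$ in place of $|g|$.

**Proof.** By Cauchy–Schwarz, for all values of the angles,
$$
\max(\mathcal C,|g|)\le|A_0|^2+|A_1|^2\le2^NQ_{\max}. \tag{C1}
$$
For the other direction we use Mahler's argument [21]. Jensen's formula gives $\mathbb E_z\ln|a+a'z|=\ln\max(|a|,|a'|)$ for a uniform phase $z$. By induction on the number of variables, a polynomial $P$ of degree at most one in each phase satisfies $\mathbb E_z\ln|P|\ge\ln|a|$ for each of its coefficients $a$.

The coefficients of $A_0\pm iA_1$ have moduli $\sqrt{p_sQ(\alpha_s)}$. Since the angles have a bounded density, $\mathbb E\ln\min_sp_s\ge-CN$ and $\mathbb E\ln|\sin(\theta_k-\vartheta)|\ge-C$. Equation (A3) now gives $\mathbb E\ln(|g|/Q_{\max})\ge-CN$. Together with Eq. (C1), this proves the claim for $g$. For $\mathcal C$, apply the same argument to the full amplitude in Eq. (A1). ∎

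**Proof of Theorem 3.** Let $\rho_j=\min_u|u\cdot\beta^{(j)}|^2$, where $u$ ranges over the $2^{L-1}$ sign vectors with $u_L=-1$. The $\rho_j$ are independent, and $\min_s|\alpha_s|^2=\sum_j\rho_j$. Finding $\rho_j$ is a complex number partitioning problem, and we follow Refs. [15,16].

Suppose $L\to\infty$. Count the $u$ with $|u\cdot\beta^{(j)}|^2\le yE2^{1-L}$, and consider the $n$th factorial moment of this count. By Hoeffding's inequality, all but a fraction $e^{-cL}$ of tuples are balanced. By Lemma 7(c), these contribute $y^n(1+O(\epsilon)+o(1))$.

In an unbalanced tuple of distinct vectors, choose a maximal independent subtuple, of size $d$. By Lemma 7(a) it is also unbalanced, and it has boundedly many completions. By Lemma 7(b), such tuples contribute at most
$$
C\sum_{d\le n}2^{dL}e^{-cL}\,(CL2^{-L})^d\to0 .
$$
Letting $\epsilon\to0$, the count is asymptotically Poisson with mean $y$. Hence $2^{L-1}\rho_j/E$ tends to a unit exponential.

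For constant $L$, the same variable has a fixed law on $(0,\infty)$. It is therefore tight in $(0,\infty)$ along every sequence of depths. In particular, each $\rho_j\to\infty$ in probability.

For a Gaussian target, $-\ln Q$ is a quadratic polynomial with positive definite leading part. So $-\ln Q_{\max}$ is comparable to $\sum_j\rho_j$. For coherent and number states, $-\ln Q(\alpha)=(1+o(1))|\alpha|^2$ as $\min_j|\alpha_j|\to\infty$, so the ratio of these two quantities tends to one. Since $N=o(E/2^L)$, Lemma 11 transfers both conclusions to $|g|$ and $\mathcal C$. ∎

This estimate of $Q_{\max}$, combined with Eq. (C1) and $E/2^L\ge E^\epsilon$, also proves Corollary 6(ii).

## Appendix D: Gradient in the frozen phase

We prove Theorem 4 by showing that the leading terms of Eq. (A1) form a Poisson process.

### 1. Counting the weights

We use exponential tilting, as in the Bahadur–Rao theorem [19, Sec. 3.7]. Choose $q_E\to q$ so that
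$$
\frac{e^{T(q_E)-q_ET'(q_E)}}{q_E\sqrt{2\pi T''(q_E)}}=E^M .
$$
Such a choice exists by the intermediate value theorem. Indeed, $1/N$ times the logarithm of the left side converges uniformly near $q$ to the strictly decreasing function $H$, while $M\ln E/N\to H(q)$.

Put $b_0=e^{T'(q_E)}$ and $y_s=p_s/b_0$. Then
$$
E^{-M}\#\{s\in\Omega_a:y_s>y\}=q_E\sqrt{2\pi T''(q_E)}\;\mathbb E_{q_E}\!\left[e^{-q_EY};\,Y>\ln y,\ \Omega_a\right].
$$
Lemma 10(b) gives, for every $y>0$,
$$
E^{-M}\#\{s\in\Omega_a:y_s>y\}\to\tfrac12y^{-q},\qquad E^{-M}\#\{s:y_s>y\}\le Cy^{-q_E}, \tag{D1}
$$
with $C$ independent of $y$. It follows that $b/b_0\to1$ and $b=E^{M\lambda\tau'(q)+o(1)}$.

### 2. Poisson limit

Attach to $s\in\Omega_a$ the point $(a,y_s,\alpha_s,\omega_s)$, where $\omega_s$ is the phase of $\zeta_s\langle\psi|B_s\rangle$. Then
$$
A_a/\sqrt{b_0}=\sum_{s\in\Omega_a}\sqrt{y_sQ(\alpha_s)}\;\omega_s .
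$$
Fix $\Lambda>1$, and keep the points in the window $\Lambda^{-1}\le y\le\Lambda$, $|\alpha|\le\Lambda$. We claim that they converge to a Poisson process with uniform phases and, for each $a$, intensity $\frac12qy^{-q-1}dy\,d\alpha$.

Each path with $y_s$ in this range has $P_q(s)=E^{-M}e^{o(L)}$. By Lemma 8, only $o(E^M)$ of them fail to be good. With probability tending to one, none of those has $|\alpha_s|\le\Lambda$. Let $\mathcal T$ be the set of good paths in the range. By the same lemma, only $o(E^{nM})$ tuples in $\mathcal T^n$ are non-generic.

Consider the $n$th factorial moment of the number of points in a finite union of boxes inside the window. For a generic tuple, the phases are independent and uniform given $\beta$. By Lemma 7(c), the endpoints have joint density $E^{-nM}(1+O(\epsilon)+o(1))$. By Eq. (D1), generic tuples therefore contribute the $n$th power of the claimed mean, up to $O(\epsilon)+o(1)$.

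For any tuple, Lemma 7(b) bounds the probability that all endpoints lie in the window by $C\kappa^{d(S)}$, with $\kappa=L/E$. This is $e^{o(L)}$ times the mass defined in Lemma 9(b). That lemma applies because $e^{H(q)L}=Ee^{o(L)}$. Hence the non-generic tuples of distinct paths contribute $o(1)$.

Letting $\epsilon\to0$, all factorial moments converge to their Poisson values, which proves the claim.

### 3. Removing the window

Put $x_s=y_sQ(\alpha_s)$. By Eq. (A2), the terms outside the window sum to more than $\epsilon'\le1$ in modulus with probability at most
$$
\epsilon'^{-2}\,\mathbb E\sum_{\rm outside}\min(1,x_s).
$$
We bound this sum using Eq. (D1) and the density bound $E^{-M}$.

- Paths with $y_s<1/\Lambda$ give at most $E^{-M}\sum y_s\le C\Lambda^{q_E-1}$.
- Paths with $y_s>\Lambda$ give at most $W_{q'}E^{-M}\sum y_s^{q'}\le C\Lambda^{q'-q_E}$.
- Paths with $|\alpha_s|>\Lambda$ give at most $C\int_{|\alpha|>\Lambda}Q^{q'}d\alpha$, because $E^{-M}\sum_s\min(1,y_sQ)\le CQ^{q_E}\le CQ^{q'}$.

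All three bounds vanish as $\Lambda\to\infty$, uniformly for large $E$.

It follows that $A_0/\sqrt{b_0}$ and $A_1/\sqrt{b_0}$ converge jointly to independent variables. By the exponential formula for Poisson sums, each has log-characteristic function
$$
-\frac12\int d\alpha\int_0^\infty\left[1-{\rm J}_0\!\left(|u|\sqrt{yQ(\alpha)}\right)\right]qy^{-q-1}dy
=-\frac{W_q\,\Gamma(1-q)}{2\,\Gamma(1+q)}\left(\frac{|u|^2}4\right)^q .
$$
Here ${\rm J}_0,{\rm J}_1$ are Bessel functions. We integrated by parts and used $\int_0^\infty {\rm J}_1(x)x^{-2q}dx=4^{-q}\Gamma(1-q)/\Gamma(1+q)$.

Thus $(A_0,A_1)/\sqrt{K_\psi b}\to(Z_0,Z_1)$, and Eq. (A1) gives the limit law. Since $f_q'(\Theta)\ne0$ almost surely, $g^2$ has the same exponent as $b^2$. Finally, $(1-\lambda\tau(r))/r$ has derivative $(\lambda H(r)-1)/r^2$. Its maximum is therefore at $r=q$, where it equals $-\lambda\tau'(q)$. ∎

## Appendix E: Gradient in the Gaussian phase

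### 1. Average over displacements

Consider one mode. Let $S$ and $R$ be $L\times n$ sign matrices with columns $s^i$ and $r^i$. Define the $L\times L$ integer matrix $V=V(S,R)$ by
$$
V_{\ell\ell'}=\begin{cases}(SS^T)_{\ell\ell'},&\ell\ge\ell',\\ (RR^T)_{\ell\ell'},&\ell\le\ell'.\end{cases}
$$
Both expressions equal $n$ on the diagonal, and $V(R,S)=V(S,R)^T$.

**Lemma 12** (a) The rank of $V$ is at least the rank of the joined matrix $[S\ R]$.

(b) For fixed coherent states $\gamma_i,\gamma_i'$,
$$
\Big|\mathbb E_\beta\prod_{i=1}^n\langle\gamma_i|B_{s^i}\rangle\langle B_{r^i}|\gamma_i'\rangle\Big|\le C\,\delta^{-{\rm rank}V}.
$$

(c) Given $S$, at most $(1+2^nL)^d$ matrices $R$ have ${\rm rank}\,V\le d$.

**Proof.** (a) We have $V+V^T=SS^T+RR^T$. If $Vy=0$ or $V^Ty=0$, then $y^TVy=0$, so $S^Ty=R^Ty=0$. Hence
$$
\ker V=\ker V^T\subseteq\ker S^T\cap\ker R^T. \tag{E1}
$$

(b) Normal ordering gives
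$$
\langle\gamma|B_s\rangle=\exp\Big(-\tfrac12|\gamma|^2+\bar\gamma\,s\cdot\beta-\tfrac12\|\beta\|^2-\sum_{\ell>\ell'}s_\ell s_{\ell'}\bar\beta_\ell\beta_{\ell'}\Big).
$$
The quadratic part of the exponent in the product is $-\bar\beta^TV\beta$. The Gaussian average therefore equals
$$
\frac{e^{-(\|\gamma\|^2+\|\gamma'\|^2)/2}}{\det(I+\delta V)}\exp\!\left[(S\bar\gamma)^T(\delta^{-1}I+V)^{-1}R\gamma'\right].
$$
Write $\delta^{-1}I+V=P^{1/2}(I+X)P^{1/2}$, where $P$ is the symmetric part and $X$ is real antisymmetric. Then $\|(I+X)^{-1}\|\le1$, and $SS^T,RR^T\le2P$. So the last exponent has modulus at most $2\|\gamma\|\|\gamma'\|$.

Every principal submatrix of $V$ has integer entries and positive semidefinite symmetric part. Its determinant is thus a nonnegative integer. Hence $\det(I+\delta V)$ is a polynomial in $\delta$ with nonnegative integer coefficients. By Eq. (E1), $V$ is the direct sum of a zero map and an invertible map, so this polynomial has degree ${\rm rank}\,V$. It follows that $\det(I+\delta V)\ge\delta^{{\rm rank}V}$.

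(c) Reveal the rows $R_1,R_2,\dots$ in order. Let $V_{[\ell]}$ be the leading $\ell\times\ell$ block, to which Eq. (E1) also applies. Suppose ${\rm rank}\,V_{[\ell]}={\rm rank}\,V_{[\ell-1]}$. Then $V_{[\ell]}$ has a left null vector of the form $(y,-1)$, and
$$
y^TV_{[\ell-1]}=\big((SS^T)_{\ell\ell'}\big)_{\ell'<\ell},\qquad R_\ell=\sum_{\ell'<\ell}y_{\ell'}R_{\ell'}.
$$
The first equation involves only $S$ and the earlier rows of $R$. By Eq. (E1), all its solutions $y$ give the same $R_\ell$. So a row can be chosen freely only at a step where the rank increases. There are at most $d$ such steps, which leaves at most $\sum_{i\le d}\binom Li2^{ni}\le(1+2^nL)^d$ matrices. ∎

### 2. Truncation

We now prove Theorem 5, taking $q=1$ in Appendix B. The hypothesis gives $L\to\infty$ and $hL\ge\ln E-O(\sqrt L)$.

Finite superpositions of coherent states are dense, and the claimed limit does not depend on $\psi$. By Eq. (A4), applied to the difference of two targets, we may assume that $\psi$ is such a superposition.

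Let $\mathcal T$ be the set of good paths with $p_s\le E^{-M}e^{-L^{1/4}}$. Lemmas 8 and 10(a) give
$$
\sum_{s\in\mathcal T\cap\Omega_a}p_s=\frac{\mu_E}2+o(1),\qquad
\mu_E=\Phi\!\left(\frac{-T'(1)-M\ln E}{\sqrt{Nv}}\right). \tag{E2}
$$

The remaining paths contribute $o(E^{-M/2})$ to $A_a$, in probability. Those that are not good, or that have $|\ln(E^Mp_s)|\le L^{1/4}$, have total weight $o(1)$, so Eq. (A2) disposes of them. The heavier paths number at most $E^Me^{-L^{1/4}}$. With probability tending to one, none of them ends in a fixed ball $|\alpha|\le\Lambda$. By Eq. (A2), those ending outside the ball have mean square at most $E^{-M}\int_{|\alpha|>\Lambda}Q\,d\alpha$, and we let $\Lambda\to\infty$.

### 3. Moments

Fix $u_0,u_1\in\mathbb C$. Write $u_s=u_a$ for $s\in\Omega_a$, and put
$$
A=\sum_{s\in\mathcal T}u_s\sqrt{p_s}\,\zeta_s\langle\psi|B_s\rangle .
$$
The phase $z_0$ makes $\mathbb E A^n\bar A^{n'}$ vanish for $n\ne n'$. Expand $\mathbb E|A|^{2n}$ over pairs $S,R\in\mathcal T^n$, and let $V_j=V(S^{(j)},R^{(j)})$. By Lemma 12(b), each term has modulus at most
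$$
C\sqrt{p_Sp_R}\;\mathcal K(S,R),\qquad p_S=\prod_ip_{s^i},\quad \mathcal K(S,R)=\prod_j\delta^{-{\rm rank}V_j}.
$$
The kernel $\mathcal K$ is symmetric.

Put $\kappa=(1+2^nL)/\delta$, which tends to zero. Lemma 12(a) and (c) give
$$
\sum_R\mathcal K(S,R)\le C\kappa^{d(S)}.
$$
Say that a pair has *excess rank* if ${\rm rank}\,V_j>{\rm rank}\,S^{(j)}$ for some $j$. Such pairs contribute at most $C\kappa^{d(S)+1}$ to this sum. Lemma 9(b) applies with $\xi\le e^{-L^{1/4}}$, so
$$
\sum_{S,R}p_S\mathcal K\le C\kappa^{nM},\qquad
\sum_{\substack{S\text{ non-generic}\\\text{or excess rank}}}p_S\mathcal K\le C\kappa^{nM}\big(e^{-L^{1/4}}+\kappa\big).
$$
Now use Cauchy–Schwarz and the symmetry of $\mathcal K$. The pairs with $S$ non-generic, $R$ non-generic, or excess rank contribute at most
$$
C\kappa^{nM}\big(e^{-L^{1/4}}+\kappa\big)^{1/2}=o(E^{-nM})
$$
to $\mathbb E|A|^{2n}$. The last step uses $\kappa=O(L^2/E)$, $L\to\infty$ and $L=E^{o(1)}$.

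In each remaining pair, Lemma 12(a) puts the columns of $R^{(j)}$ in the span of $S^{(j)}$ for all $j$. The paths of a generic tuple are distinct, so by Lemma 9(a), $R$ is a permutation of $S$. Conversely, all $n!$ permutations of a generic $S$ are among the remaining pairs. Each contributes
$$
p_S\prod_i|u_{s^i}|^2\;\mathbb E\prod_iQ(\alpha_{s^i}).
$$
By Lemma 7(c) and $W_1=1$, the expectation is $E^{-nM}(1+O(\epsilon)+o(1))$. Summing over generic $S$ with Eq. (E2), and letting $\epsilon\to0$, we obtain
$$
\mathbb E\big|\sqrt{2E^M}A\big|^{2n}=n!\,\big[\mu_E(|u_0|^2+|u_1|^2)\big]^n+o(1).
$$

These are the moments of a circular complex Gaussian, which they determine. Along any subsequence on which $\mu_E$ converges, the Cramér–Wold theorem identifies the joint limit. So the conditional laws of $\sqrt{2E^M}(A_0,A_1)$ and $\sqrt{\mu_E}(Z_0,Z_1)$ differ by $o(1)$ on every bounded continuous test function.

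Finally, we average over the angles. The quantity $-T'(1)$ is a sum of $N-1$ i.i.d. entropies with mean $h$ and variance $v'$. Hence $\mu_E\to\mu$ in law, and Eq. (A1) gives the stated limit.

By rotation invariance, $(f_1(\Theta),f_1'(\Theta))$ has the law of $(|Z_0|^2,{\rm Re}\,\bar Z_0Z_1)$. The first entry is a unit exponential. Twice the second equals $\frac12|Z_0+Z_1|^2-\frac12|Z_0-Z_1|^2$. This is a difference of independent unit exponentials, so it has density $\frac12e^{-|y|}$. ∎
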